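# Regression on a thinned Poisson coprocess with unknown detection probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y=r(X)+\varepsilon$ depends on a Poisson point process $X$, but each point of $X$ is recorded only with an unknown probability $p$. The intensity, the continuous function $r$ and the law of the independent noise are also unknown. The recorded patterns alone do not determine $p$. We prove that, together with the responses, they determine $p<1$ if and only if $r$ has a nonzero chaos of order at least two. Over Hölder classes of such functions, $p$ can be estimated at the parametric rate, whatever the dimension, the smoothness and the number of chaoses. When $r$ is a sum of $\delta\ge2$ chaoses, it can be estimated at the same minimax rate as if no point had been missed.

## 1. Introduction

### 1.1. Regression with a mismeasured covariate

Cadre and Truquet [5] proposed to estimate the regression of a response on a Poisson point process through its chaos expansion. For $\delta$ chaoses with Lipschitz kernels in dimension $d$ and a parametric intensity, Cadre, Klutchnikoff and Massiot [4] obtained the minimax rate $n^{-2/(2+d\delta)}$ up to a logarithm (see [2] for Brownian covariates). Both papers assume that every point is seen. In practice some animals, cells or defects escape detection, and they still act on the response. We ask whether the regression function can be recovered when the proportion of missed points is unknown.

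A Poisson process with intensity $\varphi$, thinned with probability $p$, is a Poisson process with intensity $p\varphi$. This confounding is a well-known obstacle in ecology. It is usually handled with a second survey or with parametric forms for intensity and detection (see Dorazio [10] and the recent papers [7, 17]).

For real covariates, it has been known since Geary [12] and Reiersøl [18] that the response itself may identify a measurement error. The closest results of this kind are the following. Schennach and Hu [19] treat nonparametric regression with an additive independent error on a real covariate. Chen, Hu and Lewbel [6] treat a misclassified discrete covariate under monotonicity and rank conditions. Adams *et al.* [1] treat an underreported binary covariate with a parametric propensity. None of these covers thinning, where the covariate is infinite-dimensional and the error depends on it. To our knowledge, the question has not been considered for point processes.

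### 1.2. Thinned Poisson coprocess

Let $\mathbb X=[0,1]^d$ with Lebesgue measure $\lambda$, and let $\mathcal S$ be the set of finite counting measures on $\mathbb X$, including the empty configuration $\emptyset$. We write $|s|$ for the number of points of $s$, and $[x]$ for the configuration formed by the coordinates of $x\in\mathbb X^M$. A function $r:\mathcal S\to\mathbb R$ is *continuous* if $x\mapsto r([x])$ is continuous on every $\mathbb X^M$. It is *additive* if $r(s)=c+\int u\,\mathrm ds$ for some constant $c$ and some function $u$.

Let $X$ be a Poisson process with mean measure $\mu=\varphi\cdot\lambda$, and set $\Lambda=\mu(\mathbb X)$ and $\pi=\mu/\Lambda$. Each point of $X$ is kept independently with probability $p$, which gives $\tilde X$. We observe $n$ independent copies of
$$(\tilde X,Y),\qquad Y=r(X)+\varepsilon,$$
where $\varepsilon$ has law $Q$ and is independent of $(X,\tilde X)$. The hidden points $X-\tilde X$ form a Poisson process with mean measure $\nu=(1-p)\mu$, independent of $\tilde X$. The risk of an estimator $\hat r$ is measured under the law of the *complete* pattern:
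$$R_n(\hat r,r)=\mathbb E\|\hat r-r\|^2_{\mathbb L^2(\mathbb P_X)}.$$

### 1.3. Chaotic decomposition

We refer to Last and Penrose [16] for the standard facts on Poisson processes used below. If $\mathbb Er(X)^2<\infty$, there is an orthogonal expansion
$$r(X)=f_0+\sum_{k\ge1}\frac1{k!}I_k(f_k),\qquad \mathbb EI_k(f_k)^2=k!\int f_k^2\,\mathrm d\mu^{\otimes k}.$$
Here $f_k$ is symmetric, and $I_k$ is the integral against $(X-\mu)^{\otimes k}$ off the diagonals. A continuous $r$ is additive exactly when $f_k=0$ for all $k\ge2$.

### 1.4. Organization of the paper

Section 2 specifies the model. Section 3 characterizes identifiability. Section 4 constructs estimators of $p$ and $r$ and gives matching lower bounds. The proofs occupy Sections 5 to 7.

## 2. Model

A *structure* is a quadruple $\vartheta=(p,\varphi,r,Q)$ such that:

- $0<p\le1$, and $\varphi$ is integrable and almost everywhere positive;
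- $r$ is continuous and $\mathbb Er(X)^2<\infty$;
- $Q$ is centered, and its characteristic function $\chi_Q$ is nonzero on a dense set.

We denote by $\mathbb P_\vartheta$ the law of $(\tilde X,Y)$. Identifiability is studied among all structures.

For estimation, fix constants $0<\underline p<1$, $0<\underline\varphi\le1\le\overline\varphi$, $0<\beta\le1$, $\sigma>0$ and $0<m\le B/3$. For $\delta\in\{2,3,\dots,\infty\}$, let $\mathcal P_\delta$ be the set of structures such that $f_k=0$ for $k>\delta$ and
$$p\ge\underline p,\qquad \underline\varphi\le\varphi\le\overline\varphi,\qquad \mathbb E\mathrm e^{|\varepsilon|/\sigma}\le2, \tag{2.1}$$
$$|f_k|\le B,\qquad |f_k(x)-f_k(y)|\le B|x-y|^\beta\qquad(k\ge0), \tag{2.2}$$
$$\sum_{k\ge2}\frac1{k!}\int f_k^2\,\mathrm d\mu^{\otimes k}\ge m^2. \tag{2.3}$$
Condition (2.3) says that $r$ is at $\mathbb L^2(\mathbb P_X)$-distance at least $m$ from the additive functions.

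Under (2.2), expanding the integrals $I_k$ gives an absolutely convergent series, and
$$r([x])=\sum_{J\subset\{1,\dots,M\}}u_{|J|}(x_J),\qquad u_l(\cdot)=\sum_{i\ge0}\frac{(-1)^i}{i!}\int f_{l+i}(\cdot,y)\,\mu^{\otimes i}(\mathrm dy). \tag{2.4}$$
In particular, the supremum norm and the Hölder constant of $r$ on $\mathbb X^M$ are at most $B\mathrm e^{\overline\varphi}2^M$.

**Remark 2.1.** For $\beta=1$, (2.2) is the kernel assumption of [4]. Here the intensity need be neither parametric nor continuous. The exponential moment is put on $\varepsilon$ rather than on $Y$, because already $r(X)=|X|^2$ has no exponential moment.

## 3. Identifiability

**Theorem 3.1.** *Let $\vartheta=(p,\varphi,r,Q)$ be a structure.*

1. *If $f_k\neq0$ for some $k\ge2$, then $\vartheta$ is the only structure with law $\mathbb P_\vartheta$ (with $\varphi$ understood up to null sets).*
2. *Otherwise, for every $q\in[p,1]$, there is a structure with detection probability $q$ and law $\mathbb P_\vartheta$.*

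**Remark 3.2.** The mechanism is visible for two chaoses. The function $\mathbb E(Y\mid\tilde X)$ has kernels $f_1,f_2$ with respect to $\tilde X$, and
$$\operatorname{var}(Y\mid\tilde X)=\text{constant}+\int\Big(f_1(z)+\int f_2(x,z)(\tilde X-p\mu)(\mathrm dx)\Big)^2\nu(\mathrm dz).$$
Since $\nu=(1/p-1)\,p\mu$ and $p\mu$ is observable, the heteroscedasticity reveals $p$ when $f_2\ne0$.

In general, two conditional moments are not enough. Let $\tau=(1-p)\Lambda>0$, let $r(s)=|s|$ for $s\ne\emptyset$, and let $r(\emptyset)=2\tau/(1-\mathrm e^{-\tau})$. This function is not additive, yet $\operatorname{var}(Y\mid\tilde X)=\tau+\operatorname{var}\varepsilon$ is constant. The data then also fit a homoscedastic regression with $p=1$. So the independence of the noise cannot be weakened to homoscedasticity in Theorem 3.1.

With two chaoses, even an arbitrary spatial bias of the detection is identified.

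**Proposition 3.3.** *Allow a point at $x$ to be kept with probability $p(x)$, where $p:\mathbb X\to(0,1]$ is Borel. Consider the structures with at most two chaoses and continuous kernels. If $z\mapsto f_2(\cdot,z)$ is injective, then among these structures $\mathbb P_\vartheta$ determines $r$, $Q$ and, almost everywhere, $p$ and $\varphi$.*

The condition holds, for instance, when $f_2(x,y)$ is a strictly decreasing function of $|x-y|$.

## 4. Minimax properties

### 4.1. Estimators

Thinning $\tilde X$ further would increase the intensity of the hidden points. We extrapolate in the opposite direction until nothing is hidden. At that point, the conditional cumulants of $Y$ of order at least two no longer depend on the pattern. The extrapolation is in the spirit of Cook and Stefanski [8], and it uses alternating weights as in Good and Toulmin [13]. Below, $v\in V=[1,1/\underline p]$ is a candidate value of $1/p$, and $N_i=|\tilde X_i|$.

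**Local cumulants.** The $j$th cumulant of a law is a polynomial $\mathcal K_j(G_1,\dots,G_j)$ in its moments. Replacing each monomial $G_{l_1}\cdots G_{l_i}$ by $y_1^{l_1}\cdots y_i^{l_i}$ defines a polynomial $k_j(y_1,\dots,y_j)$. For example, $k_2=y_1^2-y_1y_2$.

Fix $M\ge0$ and $j\ge2$. For each $i$ with $N_i\ge M$, draw an ordered sample $\xi_i\in\mathbb X^M$ without replacement from the points of $\tilde X_i$, and set
$$W_i(v)=\binom{N_i}{M}(1-v)^{N_i-M}.$$
For $M\ge1$, partition $\mathbb X^M$ into dyadic *cells* of side $h$, where $h\le n^{-1/(2dM)}<2h$. For $M=0$ there is a single cell. Split the indices $i$ for which $\xi_i$ lies in a given cell into consecutive *blocks* of size $j$, discarding at most $j-1$ of them. For a union of cells $E$, let
$$\hat\kappa_{M,j,E}(v)=\frac{\sum W_{i_1}(v)\cdots W_{i_j}(v)\,k_j(Y_{i_1},\dots,Y_{i_j})}{\sum W_{i_1}(v)\cdots W_{i_j}(v)}. \tag{4.1}$$
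Both sums run over the blocks $(i_1,\dots,i_j)$ of the cells in $E$, and the ratio is $0$ if the denominator vanishes. For $M=0$ we write $\hat\kappa_{0,j}$.

Given an integer $K$, let $\mathcal I_K$ be the finite set of triples $(M,j,E)$ such that $1\le M\le K$, $dM/\beta<j\le K$, and $E$ is a dyadic cube of $\mathbb X^M$ with side at least $2^{-K}$. For large $n$, define
$$\hat U(v)=\big(\hat\kappa_{M,j,E}(v)-\hat\kappa_{0,j}(v)\big)_{(M,j,E)\in\mathcal I_K}.$$

**Estimator of $p$.** We localize with a minimum distance estimator (Wolfowitz [21]). Fix continuous functions $F_1,F_2,\dots$ on $\mathcal S\times\mathbb R$, with $|F_k|\le2^{-k}$, whose integrals determine a probability measure. Let $T(\vartheta)=(\int F_k\,\mathrm d\mathbb P_\vartheta)_k\in\ell^2$, and let $\hat T$ be its empirical version. In a fixed sequence of elements of $\mathcal P_\infty$ whose image is dense in $T(\mathcal P_\infty)$, take the first one that minimizes $\|\hat T-T(\cdot)\|$ up to $n^{-1/2}$. Call $\tilde v$ the inverse of its detection probability. For $\eta>0$, set
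$$\hat v\in\operatorname{argmin}\big\{|\hat U(v)|_\infty:\ v\in V,\ nv\in\mathbb Z,\ |v-\tilde v|\le\eta\big\},\qquad \hat p=1/\hat v.$$

**Estimator of $r$.** Let $\delta<\infty$. We first estimate $g(s)=\mathbb E(Y\mid\tilde X=s)$ from the first half of the sample. For each $M\le\delta$, use the observations with $N_i=M$, their points being randomly ordered, to form the regressogram on cubes of $\mathbb X^M$ of side $1/\lceil n^{1/(2\beta+dM)}\rceil$. Set it to zero on empty cubes, truncate it at $\pm B\mathrm e^{2\overline\varphi}2^M$, and symmetrize it. This defines $\hat g(s)$ for $|s|\le\delta$. Put
$$\hat g_k(x)=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}\hat g([x_J]),\qquad \hat u_l(x)=\sum_{i=0}^{\delta-l}(1-\hat v)^i\operatorname{Av}\sum_{y\subset\tilde X,\ |y|=i}\hat g_{l+i}(x,y),$$
where Av is the average over the patterns of the second half of the sample. Finally,
$$\hat r([x])=\sum_{|J|\le\delta}\hat u_{|J|}(x_J).$$
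Averaging $\hat p$ and $\hat r$ over the auxiliary randomization can only decrease their risks.

### 4.2. Results

**Theorem 4.1.** *There exist $K$ and $\eta$, depending only on $d$ and the constants of the model, such that*
$$\limsup_{n\to\infty}\ n\sup_{\vartheta\in\mathcal P_\infty}\mathbb E(\hat p-p)^2<\infty.$$

**Remark 4.2.** An estimator based on the variance formula of Remark 3.2 would involve quadratic functionals of the kernels. For such functionals, the parametric rate typically requires a smoothness threshold (Bickel and Ritov [3]). Theorem 4.1 has none, because binning perturbs a cumulant of order $j$ by only $O(h^{\beta j})$. Jin, Mackey and Syrgkanis [15] use high cumulants to reduce bias in a different model. The constants $K$ and $\eta$ come from a compactness argument and are not explicit.

**Theorem 4.3.** *Let $2\le\delta<\infty$. With the same $K$ and $\eta$,*
$$\limsup_{n\to\infty}\ n^{2\beta/(2\beta+d\delta)}\sup_{\vartheta\in\mathcal P_\delta}R_n(\hat r,r)<\infty.$$

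Neither rate can be improved.

**Theorem 4.4.** *Let $2\le\delta<\infty$. Even for estimators $\check p$ and $\check r$ that may use the hidden points,*
$$\liminf_{n\to\infty}\ n\inf_{\check p}\sup_{\mathcal P_\delta}\mathbb E(\check p-p)^2>0,\qquad \liminf_{n\to\infty}\ n^{2\beta/(2\beta+d\delta)}\inf_{\check r}\sup_{\mathcal P_\delta}R_n(\check r,r)>0.$$

**Remark 4.5.** For $\beta=1$ we recover the rate $n^{-2/(2+d\delta)}$ of [4]. Losing an unknown fraction of the points thus costs only a constant factor. By contrast, additive errors on a real covariate slow down nonparametric regression even when their law is known (Fan and Truong [11]).

## 5. Proofs of Theorem 3.1 and Proposition 3.3

Write $D_zr(s)=r(s+[z])-r(s)$, and define
$$AF(s)=\int F(s+[z])\,\pi(\mathrm dz),\qquad P_t=\mathrm e^{-t}\sum_{k\ge0}\frac{t^k}{k!}A^k\quad(t\in\mathbb R).$$
On functions that grow at most exponentially in $|s|$, the series converges absolutely and $P_tP_{t'}=P_{t+t'}$. For $t\ge0$ we have $P_tF(s)=\mathbb EF(s+Z_t)$, where $Z_t$ is a Poisson process with mean measure $t\pi$. Note that $\pi$ has full support.

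### 5.1. Technical results

The first lemma rests on the orthogonality underlying Hoeffding's decomposition [14].

**Lemma 5.1.** *Let $r$ be continuous, with $\sup_s\int(D_zr(s))^2\pi(\mathrm dz)<\infty$. Suppose that $Ar(s)-r(s)=\Delta_{|s|}$ depends only on $|s|$. Then, for some continuous $f$,*
$$r(s)=r(\emptyset)+\sum_{l<|s|}\Delta_l+\int f\,\mathrm ds.$$

*Proof.* Take $f(z)=D_zr(\emptyset)-\Delta_0$, which is $\pi$-centered, and let $R$ be the difference of the two sides. Then $AR=R$, and $R(s)=0$ for $|s|\le1$. Let $z_1,z_2,\dots$ be independent with law $\pi$. The sequence $R_k=R([z_1,\dots,z_k])$ is a martingale whose increments are bounded in $\mathbb L^2$. Hence $\mathbb ER_k^2=O(k)$.

Suppose that $R\not\equiv0$, and let $M\ge2$ be the least size on which it does not vanish identically. By continuity, $\mathbb ER_M^2>0$. For distinct $M$-subsets $J,J'$ of $\{1,\dots,k\}$,
$$\mathbb E\big(R([z_{J'}])\mid z_J\big)=R([z_{J\cap J'}])=0,\qquad \mathbb E(R_k\mid z_J)=R([z_J]).$$
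The variables $R([z_J])$ are therefore orthogonal, and Bessel's inequality gives $\mathbb ER_k^2\ge\binom kM\mathbb ER_M^2$. This contradicts the linear bound. $\square$

The next result is the heart of the paper.

**Proposition 5.2.** *Let $\tau>0$, and let $r$ and $b$ be continuous. Suppose that $r(s+Z_\tau)-b(s)$ has the same law $L$ for all $s\in\mathcal S$, and that $L$ has finite variance. Then $r$ is additive.*

*Proof.* Let $w_k=\mathrm e^{-\tau}\tau^k/k!$, let $c$ be the mean of $L$, and write $\delta_y$ for the Dirac mass at $y\in\mathbb R$. The assumption reads
$$L=\sum_{k\ge0}w_k\operatorname{Law}\big(r(s+[z_1,\dots,z_k])-b(s)\big)\quad\text{for all }s. \tag{5.1}$$
By continuity, $b(s)+\operatorname{supp}L$ is the closure of $\{r(s+s'):s'\in\mathcal S\}$. It is therefore contained in $b(\emptyset)+\operatorname{supp}L$.

If $\operatorname{supp}L$ is bounded, this inclusion forces $b$ to be constant. Then $r$ is bounded, $P_\tau r=b+c$ is constant, and applying $P_{-\tau}$ shows that $r$ is constant. From now on we assume that $\operatorname{supp}L$ is unbounded, so that $r$ is unbounded.

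*Step 1: reduction to a sequence.* The term $k=0$ in (5.1) shows that $r(s)-b(s)$ belongs to the finite set $\mathcal A=\{y:L(\{y\})\ge w_0\}$. Since each $\mathbb X^M$ is connected, $r(s)-b(s)=a_{|s|}$ for some sequence $a\in\mathcal A^{\mathbb N}$.

The term $k=1$ then shows that $\sup_s\int(D_zr(s))^2\pi(\mathrm dz)<\infty$. In particular, $Ar-r$ is bounded. Taking means in (5.1) and telescoping $A^kr-r$, we get
$$c-a_{|s|}=H(A)(Ar-r)(s),\qquad H(\zeta)=\sum_{k\ge1}w_k\sum_{l<k}\zeta^l=\frac{\mathrm e^{\tau(\zeta-1)}-1}{\zeta-1}.$$
The entire function $H$ has no zero in the closed unit disc. Thus $1/H(\zeta)=\sum_l\gamma_l\zeta^l$ there, with $\sum_l|\gamma_l|<\infty$. For $\omega\in\mathcal A^{\mathbb N}$, put
$$\Delta_M(\omega)=\sum_{l\ge0}\gamma_l(c-\omega_{M+l}).$$
As $A$ is a contraction on bounded functions, $Ar(s)-r(s)=\Delta_{|s|}(a)$. Lemma 5.1 gives
$$r(s)=r(\emptyset)+\sum_{l<|s|}\Delta_l(a)+\int f\,\mathrm ds. \tag{5.2}$$

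*Step 2: the sequence is periodic.* Let $L_f$ be the law of $f(z_1)$, and set
$$L^\omega=\sum_{k\ge0}w_k\,L_f^{*k}*\delta_{\omega_0+\Delta_0(\omega)+\dots+\Delta_{k-1}(\omega)}.$$
The map $\omega\mapsto L^\omega$ is continuous for the product and weak topologies. Hence $\Omega=\{\omega\in\mathcal A^{\mathbb N}:L^\omega=L\}$ is compact. By (5.1) and (5.2), it contains every shifted sequence $(a_{M+l})_{l\ge0}$.

Suppose that $\omega,\omega'\in\Omega$ agree at all positive indices. Then $\Delta_l(\omega)=\Delta_l(\omega')$ for $l\ge1$, so that for some real $y$,
$$L-w_0\delta_{\omega_0}=(L-w_0\delta_{\omega_0'})*\delta_y.$$
If $y\ne0$, then $L$ is invariant under translation by $y$ outside a bounded set. This is impossible for a finite measure with unbounded support. Hence $y=0$ and $\omega_0=\omega_0'$.

We now use a classical argument of symbolic dynamics (compare [9]). By compactness, there is an $l$ such that, on $\Omega$, the coordinates $\omega_1,\dots,\omega_l$ determine $\omega_0$. Let $n_0=|\mathcal A|^l$. For every $M$, two of the words $(a_{i+1},\dots,a_{i+l})$ with $M\le i\le M+n_0$ coincide, say at $i'<i''$. Downward induction gives $a_i=a_{i+i''-i'}$ for all $i\le i'$. Some value of $i''-i'\in\{1,\dots,n_0\}$ occurs for infinitely many $M$. This value, say $q$, is a period of $a$.

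*Step 3: the periodic part is constant.* The sequence $\Delta_l(a)$ also has period $q$. Let $u$ be the sum of $f$ and the mean value of this sequence. By (5.2), there are $q$-periodic sequences $\rho,\rho'$ such that
$$r(s)=\int u\,\mathrm ds+\rho_{|s|},\qquad b(s)=\int u\,\mathrm ds+\rho'_{|s|}.$$
The function $\Phi(\theta)=\int\mathrm e^{\mathrm i\theta u}\,\mathrm d\pi$ is entire, and (5.1) gives, for real $\theta$,
$$\sum_{k\ge0}w_k\Phi(\theta)^k\mathrm e^{\mathrm i\theta\rho_{M+k}}=\chi_L(\theta)\,\mathrm e^{\mathrm i\theta\rho'_M}.$$
For $\zeta^q=1$, let $S_\zeta(\theta)=\sum_{M<q}\zeta^{-M}\mathrm e^{\mathrm i\theta\rho_M}$, and define $S^*_\zeta$ likewise from $\rho'$. Multiplying by $\zeta^{-M}$ and summing over a period yields $\mathrm e^{\tau(\zeta\Phi-1)}S_\zeta=\chi_LS^*_\zeta$. Eliminating $\chi_L$ with the case $\zeta=1$, we obtain
$$\mathrm e^{\tau(\zeta-1)\Phi}\,S_\zeta S^*_1=S^*_\zeta S_1$$
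on $\mathbb R$, hence on $\mathbb C$.

If $\rho$ is not constant, then $S_\zeta\not\equiv0$ for some $\zeta\ne1$. Also $S_1^*(0)=q\neq0$. Thus $S_\zeta S_1^*$ and $S_\zeta^*S_1$ are nonzero entire functions of order at most one with the same zeros, counted with multiplicity. By Hadamard's factorization theorem, their ratio is the exponential of an affine function. So $\Phi$ is affine. Being bounded on $\mathbb R$, it equals $1$. Then $u=0$ and $r$ is bounded, a contradiction. Therefore $\rho$ is constant and $r$ is additive. $\square$

### 5.2. Proof of Theorem 3.1

(1) Let $\vartheta,\vartheta'$ be any two structures with the same law, labelled so that $p\le p'$. The law of $\tilde X$ gives $p\mu=p'\mu'$. Hence $\pi=\pi'$, and $\tau=\Lambda-\Lambda'=(1-p)\Lambda-(1-p')\Lambda'$ is nonnegative.

Computing $\mathbb E(\mathrm e^{\mathrm i\theta Y}\mid\tilde X=s)$ in both structures gives
$$\chi_Q(\theta)\,P_{(1-p)\Lambda}\mathrm e^{\mathrm i\theta r}(s)=\chi_{Q'}(\theta)\,P_{(1-p')\Lambda'}\mathrm e^{\mathrm i\theta r'}(s).$$
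This holds for almost every $s$, and by continuity for every $s$. Applying $P_{-(1-p')\Lambda'}$, we get
$$\chi_Q(\theta)\,\mathbb E\mathrm e^{\mathrm i\theta(r(s+Z_\tau)-r'(s))}=\chi_{Q'}(\theta). \tag{5.3}$$
If $\tau=0$, then $p=p'$ and $\mu=\mu'$. Since both noises are centered, (5.3) gives $r=r'$ and $Q=Q'$.

Suppose that $\tau>0$. As $\chi_Q$ is nonzero on a dense set, the law of $r(s+Z_\tau)-r'(s)$ does not depend on $s$. It has finite variance, because the law of $Z_\tau$ is at most $\mathrm e^{\Lambda-\tau}\mathbb P_X$. By Proposition 5.2, $r$ is additive. Taking means shows that $r'-r$ is constant, so $r'$ is additive too. Thus $\vartheta=\vartheta'$ as soon as either regression function is not additive.

(2) Let $r(s)=c+\int u\,\mathrm ds$. Split the hidden points into independent Poisson processes $Z'$ and $Z''$ with mean measures $(p/q-p)\mu$ and $(1-p/q)\mu$. Then $\tilde X$ is a $q$-thinning of $X'=\tilde X+Z'$. With $c'=\mathbb E\int u\,\mathrm dZ''$,
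$$Y=\big(r(X')+c'\big)+\Big(\varepsilon+\int u\,\mathrm dZ''-c'\Big).$$
The new noise is centered and independent of $(X',\tilde X)$. Its characteristic function has the same zeros as $\chi_Q$. This is the required structure. $\square$

### 5.3. Proof of Proposition 3.3

Take two such structures with the same law. Their hidden processes $Z,Z'$ have mean measures $\nu,\nu'$. As above, $r(s+Z)+\varepsilon$ and $r'(s+Z')+\varepsilon'$ have the same law for every $s$. Applying $D_xD_y$ to their means gives $f_2=f_2'$.

Let $a_s(z)=\int f_2(x,z)\,s(\mathrm dx)$. For every integer $l\ge1$,
$$r(ls+Z)=r(ls)+l\int a_s\,\mathrm dZ+r(Z)-r(\emptyset).$$
Center, divide by $l$ and let $l\to\infty$. It follows that $\int a_s\,\mathrm d(Z-\nu)$ and $\int a_s\,\mathrm d(Z'-\nu')$ have the same law. Comparing cumulants, $\int a_s^j\,\mathrm d(\nu-\nu')=0$ for all $j\ge2$. This identity is polynomial in the multiplicities of the points of $s$, so
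$$\int f_2(x_1,z)\cdots f_2(x_j,z)\,(\nu-\nu')(\mathrm dz)=0\qquad(j\ge2,\ x\in\mathbb X^j).$$
The functions $f_2(x,\cdot)$ separate points. By the Stone–Weierstrass theorem, the measure $f_2(x,\cdot)^2(\nu-\nu')$ vanishes for every $x$. Thus $\nu-\nu'$ is carried by $\{z:f_2(\cdot,z)\equiv0\}$, which has at most one point. Hence $\nu=\nu'$.

The mean measures of the observed and hidden points determine $p$ and $\varphi$. Inverting the operator $F\mapsto\mathbb EF(\cdot+Z)$ as in Section 5.2 gives $r=r'$ and $Q=Q'$. $\square$

## 6. Proof of Theorem 4.1

From now on, $C$ denotes constants that may depend on $d$, $K$, $\eta$ and the constants of the model, but not on $n$ or $\vartheta$. Those in Lemmas 6.5 and 6.6 do not depend on $\eta$.

### 6.1. Technical results

**Lemma 6.1.** *Every sequence in $\mathcal P_\infty$ has a subsequence $(\vartheta_l)$ along which $p_l\to p$, $\varphi_l\to\varphi$ weak-$*$ in $\mathbb L^\infty$, $r_l\to r$ uniformly on each $\mathbb X^M$, and $Q_l\to Q$ weakly. The limit $\vartheta$ is a structure, $r$ is not additive, and $T(\vartheta_l)\to T(\vartheta)$.*

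*Proof.* The subsequence exists by (2.1), the bounds following (2.4), and the theorems of Banach–Alaoglu, Arzelà–Ascoli and Prokhorov. These bounds pass to the limit. In particular $Q$ is centered and has an exponential moment, so $\chi_Q$ has isolated zeros. Thus $\vartheta$ is a structure.

The number of points under $\vartheta_l$ is dominated by a Poisson variable with mean $\overline\varphi$. Hence $r_l-r$ tends to zero in the $\mathbb L^2$-norm associated with $\vartheta_l$. By (2.3), $r$ is not additive.

Finally, $\varphi_l^{\otimes M}\to\varphi^{\otimes M}$ weak-$*$, and
$$\int F_k\,\mathrm d\mathbb P_\vartheta=\sum_{M\ge0}\frac{\mathrm e^{-\Lambda}}{M!}\sum_{J\subset\{1,\dots,M\}}p^{|J|}(1-p)^{M-|J|}\iint F_k\big([x_J],r([x])+y\big)\,Q(\mathrm dy)\,\mu^{\otimes M}(\mathrm dx).$$
Along the subsequence, the inner integrals converge pointwise and boundedly, hence in $\mathbb L^1(\lambda^{\otimes M})$. Dominated convergence gives the last claim. $\square$

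**Lemma 6.2.** *For every $\eta>0$, we have $\mathbb P(|\tilde v-1/p|>\eta/2)\le C/n$ on $\mathcal P_\infty$.*

*Proof.* There is an $\alpha>0$ such that, for $\vartheta,\vartheta'\in\mathcal P_\infty$, the inequality $\|T(\vartheta)-T(\vartheta')\|\le\alpha$ implies $|1/p-1/p'|\le\eta/2$. Otherwise Lemma 6.1 would give two distinct nonadditive structures with the same law, contrary to Theorem 3.1.

The selected structure $\tilde\vartheta$ satisfies $\|T(\tilde\vartheta)-T(\vartheta)\|\le2\|\hat T-T(\vartheta)\|+n^{-1/2}$. Since $\mathbb E\|\hat T-T(\vartheta)\|^2\le1/n$, Markov's inequality concludes. $\square$

Set $\psi_j(s)=\int(D_zr(s))^j\,\pi(\mathrm dz)$ and
$$\Psi_{M,j,E}=\frac1{\pi^{\otimes M}(E)}\int_E\big(\psi_j([x])-\psi_j(\emptyset)\big)\,\pi^{\otimes M}(\mathrm dx).$$

**Lemma 6.3.** *There is a $K$ such that $\max_{\mathcal I_K}|\Psi_{M,j,E}|\ge1/K$ for all $\vartheta\in\mathcal P_\infty$.*

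*Proof.* Suppose not. Each $\Psi_{M,j,E}$ is continuous for the convergence in Lemma 6.1. We thus get a nonadditive limit structure for which $\Psi_{M,j,E}=0$ for all $M\geq1$, all $j>dM/\beta$ and all dyadic cubes $E$. By continuity, $\psi_j(s)=\psi_j(\emptyset)$ for every $s$ and every $j>d|s|/\beta$.

Fix $s$. Under $\pi$, the laws of $D_zr(s)$ and $D_zr(\emptyset)$ are compactly supported and have the same moments from some order on. By Weierstrass' theorem, they agree away from $0$. Both have mass one, so they are equal. Lemma 5.1 now applies with a constant sequence $\Delta$, and shows that $r$ is additive. This is a contradiction. $\square$

We fix this $K$, and take $n$ large enough for each cube in $\mathcal I_K$ to be a union of cells. Put
$$G_l(s)=\mathbb E(r(s)+\varepsilon)^l,\qquad t(v)=\Lambda(1-pv).$$
Note that $t(v)=0$ exactly when $v=1/p$.

**Lemma 6.4.** *With $c_M(v)=(p\Lambda)^M\mathrm e^{-p\Lambda v}/(M!\,\mathbb P(N\ge M))$, we have for all $l\geq0$*
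$$\mathbb E\big(W(v)Y^l\mid N\ge M,\ \xi=x\big)=c_M(v)\,P_{t(v)}G_l([x]).$$

*Proof.* Given $N=M+k$, the sample $\xi$ and the $k$ other observed points are independent, with laws $\pi^{\otimes M}$ and $\pi^{\otimes k}$. The left-hand side therefore equals
$$\frac{\mathrm e^{-p\Lambda}}{\mathbb P(N\ge M)}\sum_{k\ge0}\frac{(p\Lambda)^{M+k}}{M!\,k!}(1-v)^kA^kP_{(1-p)\Lambda}G_l([x]).$$
This is $c_M(v)P_{p\Lambda(1-v)}P_{(1-p)\Lambda}G_l([x])$, and the two times add up to $t(v)$. $\square$

For a cell $\Gamma\subset\mathbb X^M$, let $G_l(\Gamma,t)$ be the $\pi^{\otimes M}$-average of $P_tG_l([x])$ over $\Gamma$. Define
$$\kappa_j(\Gamma,t)=\mathcal K_j\big(G_1(\Gamma,t),\dots,G_j(\Gamma,t)\big),\qquad \kappa_{M,j,E}(t)=\sum_{\Gamma\subset E}\frac{\pi^{\otimes M}(\Gamma)}{\pi^{\otimes M}(E)}\,\kappa_j(\Gamma,t),$$
and $U(t)=(\kappa_{M,j,E}(t)-\kappa_{0,j}(t))_{\mathcal I_K}$. For $l\le K$ we have $|G_l(s)|\le C2^{K|s|}$. Hence the functions $\kappa_j(\Gamma,\cdot)$ and their first two derivatives are bounded by $C$ for $|t|\le\overline\varphi/\underline p$.

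**Lemma 6.5.** *Let $e_n=\sup_{v\in V}|\hat U(v)-U(t(v))|_\infty$. Then $\mathbb E\min(1,e_n^2)\le C/n$.*

*Proof.* It suffices to treat one ratio (4.1), possibly with $M=0$. Call a random function $F$ on $V$ *negligible* if $\mathbb E\sup_VF^2\le C/n$. Since $\sup_V|F|\le|F(1)|+\int_V|F'|$, it is enough that $\mathbb E(F(v)^2+F'(v)^2)\le C/n$ for every $v$.

Condition on the labels of the observations, that is, on whether $N_i\ge M$ and on the cell containing $\xi_i$. The blocks are then fixed, and the observations remain independent. We have $|W|+|W'|\le C^{N+1}$ on $V$ and $|Y|\le C2^{|X|}+|\varepsilon|$. Moreover, given the event $N\ge M$, whose probability is bounded below, $(N,|X|,\varepsilon)$ is independent of $\xi$. Each block term in (4.1) and its derivative thus have conditional second moments bounded by $C$.

Let $n_\Gamma$ be the number of observations in $\Gamma$. By Lemma 6.4, $j/n$ times the numerator of (4.1) differs negligibly from its conditional mean
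$$c_M(v)^j\sum_{\Gamma\subset E}\frac{j\lfloor n_\Gamma/j\rfloor}{n}\,\kappa_j(\Gamma,t(v)).$$
There are at most $C\sqrt n$ cells, so replacing $j\lfloor n_\Gamma/j\rfloor$ by $n_\Gamma$ changes this by at most $Cn^{-1/2}$. The result is an average of $n$ independent, identically distributed functions, bounded together with their derivatives. It differs negligibly from its expectation
$$a(v)\,\kappa_{M,j,E}(t(v)),\qquad a(v)=c_M(v)^j\,\mathbb P(N\ge M)\,\pi^{\otimes M}(E).$$
In the same way, $j/n$ times the denominator differs negligibly from $a(v)$. Since $a(v)\ge1/C$, the error of the ratio, truncated at $1$, is at most $C$ times the sum of these two errors. $\square$

**Lemma 6.6.** *We have $|U(0)|_\infty\le Cn^{-1/2}$. Moreover, $U'(0)\to(\Psi_{M,j,E})_{\mathcal I_K}$ as $n\to\infty$, uniformly on $\mathcal P_\infty$.*

*Proof.* The number $\kappa_j(\Gamma,0)$ is the $j$th cumulant of $r([\xi])+\varepsilon$, where $\xi$ has law $\pi^{\otimes M}(\cdot\mid\Gamma)$ and is independent of $\varepsilon$. As $j\ge2$, $\kappa_{0,j}(0)$ is the $j$th cumulant of $\varepsilon$. Their difference is the $j$th cumulant of $r([\xi])$. This variable lies in an interval of length $Ch^\beta$, so the difference is at most $Ch^{\beta j}\le Cn^{-1/2}$ in absolute value.

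For a single configuration $s$, the cumulants $\mathcal K_j(P_tG_1(s),\dots,P_tG_j(s))$ have the formal generating series
$$\log\mathbb E\mathrm e^{\theta\varepsilon}+\log P_t\mathrm e^{\theta r}(s).$$
Its derivative at $t=0$ is $\int(\mathrm e^{\theta D_zr(s)}-1)\,\pi(\mathrm dz)$. So the $j$th cumulant has derivative $\psi_j(s)$ at $t=0$.

Now $G_l(\Gamma,0)$ and $\partial_tG_l(\Gamma,0)$ are the averages over $\Gamma$ of $G_l$ and $(A-1)G_l$, which are uniformly Hölder. Hence $|\partial_t\kappa_j(\Gamma,0)-\psi_j([x])|\le Ch^\beta$ for every $x\in\Gamma$. Averaging over $E$ and subtracting $\kappa_{0,j}'(0)=\psi_j(\emptyset)$ gives the claim. $\square$

### 6.2. Proof of Theorem 4.1

By Lemmas 6.3 and 6.6, $|U'(0)|_\infty\ge1/(2K)$ for large $n$. As $U''$ is bounded, there is a $t_0>0$, independent of $n$ and $\vartheta$, such that
$$|U(t)|_\infty\ge\frac{|t|}{4K}-Cn^{-1/2}\qquad\text{for }|t|\le t_0. \tag{6.1}$$
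Take $\eta=t_0/(2\overline\varphi)$ and $n\ge2/\eta$, and work on the event $|\tilde v-1/p|\le\eta/2$. Then $|t(\hat v)|\le t_0$. The point $v^*=\lfloor n/p\rfloor/n$ is admissible in the definition of $\hat v$, and $|U(t(v^*))|_\infty\le Cn^{-1/2}$. Therefore
$$|U(t(\hat v))|_\infty\le2e_n+Cn^{-1/2}.$$
Since $|t(\hat v)|=p\Lambda|\hat v-1/p|$ and $V$ is bounded, (6.1) gives
$$|\hat v-1/p|\le C\min(1,e_n)+Cn^{-1/2}.$$
With Lemmas 6.2 and 6.5, we conclude that
$$\mathbb E(\hat p-p)^2\le\mathbb E(\hat v-1/p)^2\le C/n. \tag{6.2}$$
$\square$

## 7. Proofs of Theorems 4.3 and 4.4

In this section, $C$ may also depend on $\delta$.

### 7.1. Proof of Theorem 4.3

We have $g=P_{(1-p)\Lambda}r$. By (2.4) and the Mecke formula, $g([x])=\sum_Jg_{|J|}(x_J)$, where
$$g_l(\cdot)=\sum_{i=0}^{\delta-l}\frac1{i!}\int u_{l+i}(\cdot,y)\,\nu^{\otimes i}(\mathrm dy).$$
Möbius inversion gives $g_k(x)=\sum_J(-1)^{k-|J|}g([x_J])$. Since $-\nu=(1-1/p)\,p\mu$, the binomial formula gives
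$$u_l(\cdot)=\sum_{i=0}^{\delta-l}\frac{(1-1/p)^i}{i!}\int g_{l+i}(\cdot,y)\,(p\mu)^{\otimes i}(\mathrm dy). \tag{7.1}$$

Let $M\le\delta$. On $\mathbb X^M$, the supremum norm and the Hölder constant of $g$ are at most $B\mathrm e^{2\overline\varphi}2^M$, and the conditional variance of $Y$ is bounded. The number of observations in a cube of side $h$ is binomial, with mean at least $nh^{dM}/C$. The regressogram thus has mean squared error at most $C(h^{2\beta}+1/(nh^{dM}))$ at every point. Writing $\alpha_n=n^{-2\beta/(2\beta+d\delta)}$, we get
$$\sup_x\mathbb E(\hat g_k(x)-g_k(x))^2\le C\alpha_n\qquad(k\le\delta).$$

Given the first half of the sample, the $i$th average in the definition of $\hat u_l(x)$ has mean $\frac1{i!}\int\hat g_{l+i}(x,y)(p\mu)^{\otimes i}(\mathrm dy)$. Its variance is at most $C/n$, because $\hat g_{l+i}$ is bounded. Since $\hat v$ is bounded, (6.2) and (7.1) yield
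$$\sup_x\mathbb E(\hat u_l(x)-u_l(x))^2\le C\alpha_n+C/n.$$
Finally, by the Cauchy–Schwarz inequality and the Mecke formula,
$$\|\hat r-r\|^2_{\mathbb L^2(\mathbb P_X)}\le\int2^{|s|}\sum_{y\subset s,\ |y|\le\delta}(\hat u_{|y|}-u_{|y|})^2(y)\,\mathbb P_X(\mathrm ds)=\mathrm e^\Lambda\sum_{l=0}^\delta\frac{2^l}{l!}\int(\hat u_l-u_l)^2\,\mathrm d\mu^{\otimes l}.$$
Taking expectations proves the theorem. $\square$

### 7.2. Proof of Theorem 4.4

Both arguments are standard, and the second adapts [4, Sect. 6] to condition (2.3). Take $\varphi=1$, a Gaussian noise satisfying (2.1), and $r_0=(B/4)I_2(1)$. The distance from $r_0$ to the additive functions is $B/\sqrt8>m$.

For the first bound, take $r=r_0$, $p=(1+\underline p)/2$ and $p'=p+n^{-1/2}$. The Kullback–Leibler divergence between the two laws of $(X,\tilde X,Y)$ equals that between the Bernoulli laws with parameters $p$ and $p'$. It is at most $C/n$, and the two-point method [20, Thm. 2.2] applies.

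For the second bound, take $p=1$ and $h=1/\lceil n^{1/(2\beta+d\delta)}\rceil$. Divide $\mathbb X$ into $h^{-d}$ cubes. In cube $a$, place a rescaled copy $\phi_a$ of a fixed nonzero smooth function supported in $(0,1)^d$. For each set $J$ of $\delta$ distinct cubes, put
$$e_J(x)=ch^\beta\sum\phi_{a_1}(x_1)\cdots\phi_{a_\delta}(x_\delta),$$
where the sum runs over the orderings $(a_1,\dots,a_\delta)$ of $J$. These symmetric functions have disjoint supports. For small $c$ and large $n$, all the functions
$$r_\omega=r_0+\frac1{\delta!}\sum_J\omega_JI_\delta(e_J),\qquad\omega_J\in\{0,1\},$$
satisfy (2.2) and (2.3).

The variables $I_\delta(e_J)$ are orthogonal, with a common squared norm of order $h^{2\beta+d\delta}\le1/n$. Changing one coordinate of $\omega$ therefore gives a bounded Kullback–Leibler divergence between the laws of the samples. By Assouad's lemma [20, Thm. 2.12], the minimax risk is at least a constant times
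$$\binom{h^{-d}}{\delta}h^{2\beta+d\delta},$$
which is of order $h^{2\beta}$. $\square$
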